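# Low-Rank Monotone Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, optimal transport (OT) with a convex cost is solved by sorting. We ask what remains of this fact when the coupling must have nonnegative rank at most $r$. The natural candidates are *block couplings*, which cut both measures at the same quantile levels and couple corresponding pieces independently. We show that $r$ blocks need not be optimal, but that every coupling of nonnegative rank $r$ is matched by one with $2r-1$ blocks, for all Monge costs at once. The number $2r-1$ is sharp for every $r$. We also determine, up to absolute constants and for every Monge matrix, the loss incurred by using only $r$ blocks. For the cost $|x-y|^p$ with $p\ge1$, this loss is bounded if and only if $1<p\le 2$. As a consequence, a coupling of nonnegative rank below $2r$ that is as good as the *global* rank-$r$ optimum can be computed in the time of one mirror-descent iteration.

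## 1. Introduction

Low-rank OT regularizes a transport problem by routing all mass through $r$ latent components. Forrow et al. (2019) introduced the idea for the squared Euclidean cost. Scetbon, Cuturi and Peyré (2021) extended it to arbitrary costs through the factorization $P=Q\operatorname{diag}(1/g)R^T$. Their paper opens with low-rank couplings computed between two measures on the line, for a cost with exponent $1.5$. Without the rank constraint, that problem is solved by the monotone rearrangement, whatever the convex cost. We look for the corresponding statement at rank $r$.

**Challenges when solving low-rank OT.** The problem contains $k$-means (Scetbon & Cuturi, 2022) and is therefore NP-hard in general. The usual solvers are local (Scetbon et al., 2021; Halmos et al., 2024; Jawanpuria & Mishra, 2026). They do not tell how far their output is from the optimum, nor what an optimal coupling looks like.

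**Monotone Couplings.** The monotone coupling is optimal for every cost with the Monge property (Hoffman, 1963), because it has the largest joint distribution function (Cambanis et al., 1976; Tchen, 1980). For a single measure on the line, optimal $k$-means and Bregman clusters are intervals, and dynamic programming finds them (Fisher, 1958; Wu, 1991; Nielsen & Nock, 2014). Together these facts suggest that an optimal rank-$r$ coupling consists of $r$ consecutive quantile blocks.

**Our Contributions.** We show that this guess is false, and we prove a sharp replacement for it.

- Every coupling of nonnegative rank $r$ is dominated by a coupling with $2r-1$ blocks, whose cuts depend only on the factor $Q$ (Proposition 1).
- With $2r-2$ blocks, the excess over the OT cost can be arbitrarily many times that of the rank-$r$ optimum. This happens for $|x-y|^p$ with $p=1$ and with every $p>2$ (Proposition 5).
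- With $r$ blocks, the worst ratio of excess costs has order $\sqrt{\kappa(C)}$, where $\kappa(C)$ is read from the $3\times3$ submatrices of the cost (Proposition 2). The ratio is bounded for $1<p\le2$ (Proposition 6), and equals one for costs close to quadratic (Proposition 3).
- The best block coupling can be computed exactly, in linear time for factored costs (Proposition 4).

**Differences with previous work.** The closest global guarantee is that of Schmidt et al. (2026). For hard assignments in any dimension, they show that clustering the pairs of an optimal matching loses a factor at most $1+\gamma$ for metrics of negative type, and $1+\gamma+\sqrt{2\gamma}$ for kernel costs. Here $\gamma$ is the ratio of the full-rank to the low-rank optimum. These bounds allow an additive error as large as the OT cost, so they do not control the excess caused by the rank constraint. Our results are restricted to Monge costs. In that setting they either lose nothing in cost or bound the excess itself. Halmos et al. (2025) show that optimal factors keep matched pairs together, for uniform $g$ and under a separability assumption. We leave $g$ free, and our counterexamples exploit unequal weights. Finally, the bounds of Scetbon & Cuturi (2022) compare low-rank OT with OT, whereas ours compare explicit couplings with the low-rank optimum on each instance.

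## 2. Discrete Optimal Transport with Monge Costs

**Low-rank OT.** Let $a\in\Delta_n$ and $b\in\Delta_m$ be probability vectors, possibly with zero entries. Let $\Pi_{a,b}$ be their set of couplings, and $\Pi_{a,b}(r)$ the subset of those that are sums of at most $r$ nonnegative rank-one matrices. For $C\in\mathbb R^{n\times m}$, set
$$\mathrm{OT}\triangleq\min_{P\in\Pi_{a,b}}\langle C,P\rangle,\qquad \mathrm{LOT}_r\triangleq\min_{P\in\Pi_{a,b}(r)}\langle C,P\rangle .$$
The following assumption is in force throughout.

**Assumption 1.** *The matrix $C$ is Monge: for $1\le i<n$ and $1\le j<m$,*
$$\lambda_{ij}\triangleq C_{i,j+1}+C_{i+1,j}-C_{ij}-C_{i+1,j+1}\ge0 .$$

It holds when $C_{ij}=\varphi(x_i-y_j)$ with $\varphi$ convex and $(x_i)$, $(y_j)$ increasing. In that case $\lambda_{ij}$ is the integral of $\varphi''(x-y)$ over $[x_i,x_{i+1}]\times[y_j,y_{j+1}]$.

**Quantile coordinates.** Put $s_i\triangleq a_1+\dots+a_i$ and $t_j\triangleq b_1+\dots+b_j$. Two random variables $S,T$, each uniform on $[0,1]$, induce the coupling
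$$P_{ij}=\mathbb P(s_{i-1}<S\le s_i,\ t_{j-1}<T\le t_j).$$
We call $(S,Z,T)$ a *rank-$r$ triple* if $Z$ takes values in $[r]=\{1,\dots,r\}$ and $S,T$ are independent given $Z$. Such triples induce exactly the elements of $\Pi_{a,b}(r)$. Indeed, given $P=Q\operatorname{diag}(1/g)R^T$, draw $(i,k,j)$ with probability $Q_{ik}R_{jk}/g_k$ and set $Z=k$. Then draw $S$ and $T$ independently and uniformly in $[s_{i-1},s_i]$ and $[t_{j-1},t_j]$.

**Excess cost.** The *deficit* of $(S,T)$ is
$$D(s,t)\triangleq\min(s,t)-\mathbb P(S\le s,T\le t).$$
It equals $\mathbb P(S\le s,T>t)$ when $s\le t$ and $\mathbb P(S>s,T\le t)$ when $s\ge t$, and is always the smaller of these two probabilities. Since $C_{ij}=C_{im}+C_{nj}-C_{nm}-\sum_{i'\ge i,\,j'\ge j}\lambda_{i'j'}$, and since $D=0$ when $S=T$, we obtain the classical identity
$$\langle C,P\rangle-\mathrm{OT}=\sum_{i,j}\lambda_{ij}\,D(s_i,t_j).\tag{1}$$

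## 3. Rearranging a Low-Rank Coupling

We first define block couplings. We then compare them with arbitrary low-rank couplings, with and without extra rank, and show how to optimize over them. Proofs are in the supplementary material.

### 3.1 Block Couplings

**Definition 1.** *Let $0=\tau_0\le\dots\le\tau_k=1$. Draw $Z=l$ with probability $\tau_l-\tau_{l-1}$, then draw $S,T$ independently and uniformly in $[\tau_{l-1},\tau_l]$. The induced coupling $P^\tau\in\Pi_{a,b}(k)$ is a block coupling with at most $k$ blocks. We denote by $\mathrm{BOT}_k$ the least cost of such a coupling.*

In copula theory, these laws are the ordinal sums of the independence copula (Nelsen, 2006). Their deficit is
$$D^\tau=\sum_l\Gamma_{\tau_{l-1},\tau_l},\qquad \Gamma_{\alpha,\beta}(s,t)\triangleq\frac{(\min(s,t)-\alpha)_+\,(\beta-\max(s,t))_+}{\beta-\alpha},$$
with $\Gamma_{\alpha,\alpha}=0$. Note that $\Gamma_{\alpha,\beta}$ increases when $[\alpha,\beta]$ is enlarged. We write
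$$\mathcal L_r\triangleq\mathrm{LOT}_r-\mathrm{OT},\qquad\mathcal B_k\triangleq\mathrm{BOT}_k-\mathrm{OT}.$$
Deficits are 1-Lipschitz in each variable. By (1), both quantities are therefore continuous in $(a,b,\lambda)$.

### 3.2 The Rearrangement Inequality

Our main result is the following.

**Proposition 1.** *Let $(S,Z,T)$ be a rank-$r$ triple with deficit $D$. There is a partition $\tau$ with at most $2r-1$ blocks, depending only on the law of $(S,Z)$, such that $D^\tau\le D$ on $[0,1]^2$. In particular, for all marginals and all Monge costs,*
$$\mathrm{LOT}_{2r-1}\le\mathrm{BOT}_{2r-1}\le\mathrm{LOT}_r\le\mathrm{BOT}_r .\tag{2}$$

The proof views $Z$ as a noisy observation of $S$. If a coupling improves on the block $[\alpha,\beta]$ at some point, then $Z$ reveals with small error on which side of some threshold in $(\alpha,\beta)$ the variable $S$ lies. We show that a variable with $r$ values can do this on at most $2r-2$ disjoint intervals. Proposition 5 below shows that $2r-1$ cannot be lowered in (2).

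**Remark 1.** Inequality (2) also gives computable lower bounds in higher dimension. Let $c(x,y)=\sum_l\varphi_l(x^{(l)}-y^{(l)})$ with each $\varphi_l$ convex. Projecting a coupling on one coordinate does not increase its nonnegative rank. Hence $\mathrm{LOT}_r$ is at least the sum of the values $\mathrm{BOT}_{2r-1}$ of the coordinate problems.

### 3.3 Rearrangement at Fixed Rank

Suppose now that no extra rank is allowed. Let $\rho(C)\in[1,\infty]$ be the least constant such that $\mathcal B_r\le\rho(C)\mathcal L_r$ for all $a$, $b$ and $r$. For intervals of indices $I\subset[n-1]$ and $J\subset[m-1]$, put $\lambda(I,J)\triangleq\sum_{i\in I,j\in J}\lambda_{ij}$.

**Definition 2.** *Let $\kappa(C)\in[1,\infty]$ be the least constant such that*
$$\lambda(I',J)\,\lambda(I,J')\le\kappa(C)\,\lambda(I,J)\,\lambda(I',J')\tag{3}$$
*whenever $I$ is a final segment of the interval $I'$ and $J$ an initial segment of the interval $J'$, or $I$ is an initial segment and $J$ a final one.*

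The sums in (3) telescope, so each such inequality involves three rows and three columns of $C$.

**Proposition 2.** *Every Monge matrix satisfies*
$$\tfrac18\sqrt{\kappa(C)}\le\rho(C)\le2+4\sqrt{\kappa(C)} .$$

For the quadratic cost, $\lambda$ has rank one, and sorting the components by their means shows that $\rho(C)=1$. This elementary fact survives perturbations of $\lambda$ of a fixed size.

**Proposition 3.** *Assume that $\lambda>0$ and that $\lambda_{ij}\lambda_{i'j'}\le4\lambda_{ij'}\lambda_{i'j}$ for all $i,i',j,j'$. Then $\mathrm{LOT}_r=\mathrm{BOT}_r$ for all $a$, $b$ and $r$. The constant $4$ cannot be increased.*

The hypothesis holds for $\varphi(x-y)$ when $0<\max\varphi''\le2\min\varphi''$ on the range of $x-y$.

### 3.4 Linear time computation of the best block coupling

Let $0=w_0<\dots<w_N=1$ be the distinct values among the $s_i$ and $t_j$, so that $N<n+m$. Let $a^u_i$ be the length of $[s_{i-1},s_i]\cap[0,w_u]$, and define $b^u$ in the same way. The block $[w_u,w_v]$ has cost
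$$W(u,v)\triangleq\frac{(a^v-a^u)^TC\,(b^v-b^u)}{w_v-w_u}.$$

> **Algorithm 1** $\mathrm{BOT}(C,a,b,k)$
>
> $V_1(v)\gets W(0,v)$ for $1\le v\le N$, and $V_l(0)\gets0$ for all $l$.
>
> **For** $l=2,\dots,k$: $\ V_l(v)\gets\min_{0\le u<v}\,[V_{l-1}(u)+W(u,v)]$ for $1\le v\le N$.
>
> **Result:** $V_k(N)$ and the minimizing cuts.

**Proposition 4.** *Algorithm 1 returns $\mathrm{BOT}_k$. It can be run in $\mathcal O(nm+k(n+m))$ algebraic operations, and in $\mathcal O((n+m)dk)$ operations if $C=AB^T$ is given with inner dimension $d$.*

**Computational Cost.** One outer iteration of the mirror descent of Scetbon et al. (2021) takes $\mathcal O(nmr)$ operations, or $\mathcal O((n+m)dr)$ for a factored cost. Within the same bounds, Algorithm 1 with $k=2r-1$ returns a coupling of cost at most $\mathrm{LOT}_r$. It also returns the enclosure $\mathrm{BOT}_{2r-1}\le\mathrm{LOT}_r\le\mathrm{BOT}_r$.

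## 4. Power Costs

We now take $C_{ij}=|x_i-y_j|^p$ with $p\ge1$.

**A small example.** Let $p=1$, $x=y=(-1,0,1)$, $a=(0.01,0.9,0.09)$ and $b=(0.09,0.9,0.01)$. Then $\mathrm{OT}=\mathrm{BOT}_3=0.16$ and $\mathrm{BOT}_2\approx0.178$. The rank-two coupling
$$P=0.9\,(0,1,0)^T(0,1,0)+0.1\,(0.1,\,0,\,0.9)^T(0.9,\,0,\,0.1)$$
costs only $0.164$. Its small component does most of the work of two blocks, one at each end of the line. Nesting this mechanism at $r-1$ scales gives the following result.

**Proposition 5.** *Let $p=1$ or $p>2$, let $r\ge2$ and let $M>0$. There are two measures on $\mathbb R$, with $2r-1$ atoms each, such that $\mathcal B_{2r-2}>M\mathcal L_r$.*

The remaining exponents behave differently.

**Proposition 6.** *Let $1<p\le2$. For all finitely supported measures on $\mathbb R$ and all $r$,*
$$\mathcal L_r\le\mathcal B_r\le\frac{30}{p-1}\,\mathcal L_r .$$

**Remark 2.** The equality $\mathcal B_r=\mathcal L_r$ always holds for $p=2$. By continuity, the example above violates it for $p$ close to $1$. We have not determined the exponents in $(1,2)$ for which it always holds. In particular, we leave exact equality open for $p=1.5$.

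**Conclusion.** Monotone rearrangement extends to couplings of nonnegative rank $r$ at the price of exactly $r-1$ additional components. Without them, the loss is governed by the $3\times3$ submatrices of the cost. We do not know whether $\mathrm{LOT}_r$ itself can be computed in polynomial time for every Monge cost.

---

# Supplementary material

Sec. A bounds the number of intervals that a variable with $r$ values can resolve, which is the core of Proposition 1. Sec. B develops the rounding scheme behind Proposition 2. Sec. C contains the proofs of all the propositions.

## A. Resolved Intervals

Let $S$ be uniform on $[0,1]$ and let $Z$ take values in $[r]$.

**Definition.** *An interval $[\alpha,\beta]\subset[0,1]$ is resolved if there are $z\in(\alpha,\beta)$ and $\Sigma\subset[r]$ such that*
$$\frac{\mathbb P(S\le z,\,Z\notin\Sigma)}{z-\alpha}+\frac{\mathbb P(S>z,\,Z\in\Sigma)}{\beta-z}<1 .\tag{4}$$

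This is an open condition on $(\alpha,\beta)$, and a single point is never resolved. We start with a combinatorial lemma. Its induction resembles the one for Davenport–Schinzel sequences of order two (Davenport & Schinzel, 1965).

**Lemma 1.** *Consider a nonempty finite sequence whose terms each have a height $h_c\in\mathbb R$ and one of $r$ colors. Assume that whenever $c<i\le c'$ and the terms $c,c'$ have the same color,*
$$h_{i-1}>h_c\quad\text{or}\quad h_i>h_{c'} .\tag{5}$$
*Then the sequence has at most $2r-1$ terms.*

*Proof.* We use induction on the length, the case of one term being clear. Let $e$ be a term of maximal height. Its color occurs nowhere else. Indeed, (5) fails for $c=e$ with $i=c'$, and it fails for $c'=e$ with $i=c+1$.

If $e$ is the first or the last term, delete it. This preserves (5).

Otherwise delete both $e$ and the lower of its two neighbors. Condition (5) is invariant under reversing the sequence, so we may assume that this neighbor is $e+1$. The only new pair of consecutive terms is $(e-1,e+2)$, if it exists. Let $c\le e-1$ and $c'\ge e+2$ have the same color. By (5) with $i=e+2$, either $h_{e+2}>h_{c'}$ or $h_{e-1}\ge h_{e+1}>h_c$. So (5) is again preserved.

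In both cases we have removed at least one color and at most two terms, and the sequence is still nonempty. ∎

The next proof replaces a random label by a deterministic one. That step is the non-substitution argument for Leontief systems (see Dantzig, 1955).

**Lemma 2.** *At most $2r-2$ resolved intervals can have pairwise disjoint interiors.*

*Proof.* Let $[\alpha_i,\beta_i]$, $1\le i\le K$, be such intervals, listed from left to right, with witnesses $(z_i,\Sigma_i)$ and $K\ge1$. Put $u_i=z_i-\alpha_i$ and $v_i=\beta_i-z_i$. Set also $z_0=0$, $z_{K+1}=1$ and $v_0=u_{K+1}=0$. For $0\le c\le K$, the cell $(z_c,z_{c+1}]$ has length $\ell_c\ge v_c+u_{c+1}>0$. Let $\pi_{ck}$ be the probability that $Z=k$ given that $S$ lies in cell $c$. Define
$$e_i(c,k)=\frac{\mathbf 1\{c<i,\ k\notin\Sigma_i\}}{u_i}+\frac{\mathbf 1\{c\ge i,\ k\in\Sigma_i\}}{v_i}\quad(1\le i\le K),\qquad e_0=e_{K+1}=0 .$$
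Then (4) reads $\sum_{c,k}\ell_c\pi_{ck}e_i(c,k)<1$.

Let $M(c,k)\in\mathbb R_+^{K+1}$ be the vector with entries
$$M(c,k)_i=v_i\,e_i(c,k)+u_{i+1}\,e_{i+1}(c,k),\qquad0\le i\le K .$$
Let $\bar M$ be the square matrix whose column $c$ is $\sum_k\pi_{ck}M(c,k)$. For every $i$ we have
$$(\bar M\ell)_i<v_i+u_{i+1}\le\ell_i .$$

Recall that a nonnegative square matrix $N$ has spectral radius below one if and only if $Nw<w$ entrywise for some $w>0$. Recall also that $N$ and $N^T$ have the same spectral radius. Hence there is $w>0$ with $w^T\bar M<w^T$.

For each $c$, choose a label $k(c)$ minimizing $w^TM(c,k)$, and let $M$ be the matrix with columns $M(c,k(c))$. Then $w^TM\le w^T\bar M<w^T$. By the same two facts, there is $h>0$ with $Mh<h$.

Give cell $c$ the color $k(c)$ and the height $h_c$. Suppose that $c<i\le c'$ and $k(c)=k(c')=k$.

- If $k\in\Sigma_i$, then $M_{i,c'}\ge v_ie_i(c',k)=1$, so $h_i>h_{c'}$.
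- If $k\notin\Sigma_i$, then $M_{i-1,c}\ge u_ie_i(c,k)=1$, so $h_{i-1}>h_c$.

Thus (5) holds, and Lemma 1 gives $K+1\le2r-1$. ∎

## B. Rounding to $r$ Blocks

In this section, the numbers $s_1,\dots,s_{n-1},t_1,\dots,t_{m-1}$ are assumed distinct. Let $F,G$ be continuous distribution functions on $[0,1]$, and let $z\in[0,1]$ be a *center*. For $s<t$, define
$$\delta(s,t)=F(s)(1-G(t)),\qquad \delta^z(s,t)=\begin{cases}1-G(t)&\text{if } z\le s,\\ \delta(s,t)&\text{if } s<z\le t,\\ F(s)&\text{if } t<z.\end{cases}$$
For $t<s$, use the same formulas with $(F,s)$ and $(G,t)$ exchanged.

Consider a rank-$r$ triple with weights $g_k=\mathbb P(Z=k)>0$. Let $F_k,G_k$ be the distribution functions of $S,T$ given $Z=k$, and define $\delta_k,\delta_k^z$ accordingly. Then
$$\sum_kg_kF_k(s)=s,\qquad\sum_kg_kG_k(t)=t,\qquad D=\sum_kg_k\delta_k .$$

**Lemma 3.** *For any centers $z_1,\dots,z_r$, there is a partition $\tau$ with at most $r$ blocks such that $D^\tau(s,t)\le\sum_kg_k\delta_k^{z_k}(s,t)$ for all $s\ne t$.*

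*Proof.* Relabel so that $z_1\le\dots\le z_r$, and put $\gamma_k=g_1+\dots+g_k$. For $0<k<r$, let $\tau_k$ be the point of $[z_k,z_{k+1}]$ closest to $\gamma_k$. With $\tau_0=0$ and $\tau_r=1$, we have for every $k\in[r]$
$$\tau_k>z_k\ \Rightarrow\ \tau_k\le\gamma_k,\qquad\qquad\tau_{k-1}<z_k\ \Rightarrow\ \tau_{k-1}\ge\gamma_{k-1}.$$

By symmetry take $s<t$. We may assume that $\tau_{k-1}<s<t<\tau_k$ for some $k$, since otherwise $D^\tau(s,t)=0$. Then $z_l<s$ for $l<k$, and $z_l>t$ for $l>k$. Let $E=\sum_lg_l\delta_l^{z_l}(s,t)$.

If $z_k\le s$, then
$$E\ge\sum_{l\le k}g_l(1-G_l(t))\ge\gamma_k-t\ge\tau_k-t\ge D^\tau(s,t).$$

If $z_k>t$, then
$$E\ge\sum_{l\ge k}g_lF_l(s)\ge s-\gamma_{k-1}\ge s-\tau_{k-1}\ge D^\tau(s,t).$$

If $s<z_k\le t$, then $[\tau_{k-1},\tau_k]\subset[\gamma_{k-1},\gamma_k]$. Put $x=s-\gamma_{k-1}$ and $y=\gamma_k-t$, which lie in $[0,g_k]$. Put also $u=\sum_{l>k}g_lF_l(s)$ and $v=\sum_{l<k}g_l(1-G_l(t))$. The marginal constraints give $g_kF_k(s)\ge x-u$ and $g_k(1-G_k(t))\ge y-v$. Since $xy/g_k$ is 1-Lipschitz in each variable on $[0,g_k]^2$,
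$$E\ge u+v+\frac{(x-u)_+(y-v)_+}{g_k}\ge\frac{xy}{g_k}=\Gamma_{\gamma_{k-1},\gamma_k}(s,t)\ge D^\tau(s,t).\qquad∎$$

It remains to find a good center for each component separately.

**Lemma 4.** *Assume that $\kappa=\kappa(C)<\infty$, and let $e=\sum_{i,j}\lambda_{ij}\delta(s_i,t_j)$. There is a center $z$ such that*
$$\sum_{i,j}\lambda_{ij}\delta^z(s_i,t_j)\le(2+4\sqrt\kappa)\,e .$$

*Proof.* Choose $\bar s,\bar t$ with $F(\bar s)=G(\bar t)=1/2$. Since $\kappa(C^T)=\kappa(C)$, we may assume that $\bar t\le\bar s$. For $z\in[\bar t,\bar s]$, put $I=\{i:z\le s_i<\bar s\}$ and $J=\{j:\bar t\le t_j<z\}$, and define
$$A(z)=\sum_{j\in J}\ \sum_{i:\,s_i<t_j}\lambda_{ij}F(s_i),\qquad B(z)=\sum_{i\in I}\ \sum_{j:\,t_j>s_i}\lambda_{ij}(1-G(t_j)).$$

Wherever $\delta^z$ differs from $\delta$, it is obtained by dropping one factor. If $t<s$, that factor is $1-F(s)$ with $s<z$, or $G(t)$ with $t\ge z$. In both cases it is at least $1/2$. If $s<t$, the dropped factor is also at least $1/2$, except possibly for the terms collected in $A$ and $B$. Therefore
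$$\sum_{i,j}\lambda_{ij}\delta^z(s_i,t_j)\le2e+A(z)+B(z).\tag{6}$$

We next bound the product $A(z)B(z)$. For $0\le u<F(z)$ and $0\le v<1-G(z)$, let
$$I'_u=\{i:s_i<\bar s,\ F(s_i)>u\},\qquad J'_v=\{j:t_j\ge\bar t,\ 1-G(t_j)>v\}.$$
Then $I$ is a final segment of $I'_u$, and $J$ is an initial segment of $J'_v$. Moreover $A(z)\le\int\lambda(I'_u,J)\,du$ and $B(z)\le\int\lambda(I,J'_v)\,dv$. Integrating (3) gives
$$A(z)B(z)\le\kappa\,\lambda(I,J)\sum_{s_i<\bar s,\ t_j\ge\bar t}\lambda_{ij}F(s_i)(1-G(t_j)).$$
When $\bar t\le t<s<\bar s$, we have $F(s)(1-G(t))\le1/4\le\delta(s,t)$. Hence the last sum is at most $e$, and $\lambda(I,J)\le4e$. With $\Theta=2\sqrt\kappa\,e$, we get $A(z)B(z)\le\Theta^2$ for all $z\in[\bar t,\bar s]$.

The step function $A$ is nondecreasing and left-continuous, and $A(\bar t)=0$. Let $z$ be the largest point of $[\bar t,\bar s]$ with $A(z)\le\Theta$. If $z=\bar s$, then $B(z)=0$. Otherwise $A$ jumps at $z$, so $z$ is one of the $t_j$ and none of the $s_i$. Then $B$ is constant near $z$, while $A>\Theta$ to the right of $z$. The product bound forces $B(z)\le\Theta$. In both cases (6) gives the result. ∎

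## C. Proofs

### C.1 Proof of Proposition 1

Set $\tau_0=0$. Let $\tau_k$ be the largest $\beta\in[\tau_{k-1},1]$ such that $[\tau_{k-1},\beta]$ is not resolved. It exists because being resolved is an open condition, and it depends only on the law of $(S,Z)$.

Let $K=2r-1$, and suppose that $\tau_K<1$. Put $\beta_K=1$. Given $\beta_k>\tau_k$, the interval $[\tau_{k-1},\beta_k]$ is resolved. By openness, there is $\beta_{k-1}>\tau_{k-1}$ such that $[\beta_{k-1},\beta_k]$ is resolved. Going down from $k=K$ to $k=1$ yields $2r-1$ resolved intervals with disjoint interiors, contrary to Lemma 2. Hence $\tau_K=1$.

Now let $s,t$ lie in the interior of one block $[\alpha,\beta]$, and put $H=\mathbb P(S\le s,T\le t)$. Form a random set $\Sigma$ by including each label $k$ with probability $\mathbb P(T\le t\mid Z=k)$. The block is not resolved, so (4) fails at $z=s$ for every $\Sigma$. Averaging over $\Sigma$ and using conditional independence, we obtain
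$$\frac{s-H}{s-\alpha}+\frac{t-H}{\beta-s}\ge1,\qquad\text{that is,}\qquad H\le\alpha+\frac{(s-\alpha)(t-\alpha)}{\beta-\alpha}.$$
The last expression equals $\min(s,t)-\Gamma_{\alpha,\beta}(s,t)$, so $D(s,t)\ge D^\tau(s,t)$. At all other points, $D^\tau=0\le D$.

The middle inequality of (2) follows from (1). The outer ones hold because a coupling with $k$ blocks lies in $\Pi_{a,b}(k)$. ∎

### C.2 Proof of Proposition 2

*Upper bound.* By continuity, we may assume that the $s_i$ and $t_j$ are distinct, as in Sec. B. Take an optimal rank-$r$ triple and discard labels of weight zero. Choose a center for each component by Lemma 4, and apply Lemma 3. Identity (1) then gives $\mathcal B_r\le(2+4\sqrt{\kappa(C)})\mathcal L_r$.

*A three-point family.* Let $n=m=3$, $0<g\le1/4$ and $0<\theta,\theta'\le1/2$. Let $a,b$ be the marginals of
$$P=(1-g)\,(0,1,0)^T(0,1,0)+g\,(\theta,\,0,\,1-\theta)^T(1-\theta',\,0,\,\theta').$$
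Its deficit is at most $g$ at $(s_2,t_1)$, and at most $g\theta\theta'$ at the other three points.

In any partition with two blocks, one block contains $[0,\frac12]$ or $[\frac12,1]$. Since $s_1=g\theta\le t_1\le g$, we have $\Gamma_{0,1/2}(s_1,t_1)\ge g\theta(1-2g)$. The symmetric bound, with $\theta'$, holds at $(s_2,t_2)$. Thus
$$\mathcal L_2\le g\big[\theta\theta'(\lambda_{11}+\lambda_{12}+\lambda_{22})+\lambda_{21}\big],\qquad\mathcal B_2\ge g(1-2g)\min(\theta\lambda_{11},\theta'\lambda_{22}).\tag{7}$$

*Lower bound.* Take intervals as in Definition 2. After transposing if needed, $I$ is final and $J$ is initial. Put
$$q=\lambda(I,J),\quad u=\lambda(I',J),\quad v=\lambda(I,J'),\quad\Lambda=\lambda(I',J'),\quad\varrho=\frac{uv}{q\Lambda}.$$
We must show that $\rho(C)\ge\sqrt\varrho/8$, and we may assume that $uv>0$ and $\varrho\ge4$. Restrict the marginals to the three rows and three columns that delimit these intervals. The resulting $3\times3$ problem has $\lambda_{21}=q$, $\lambda_{11}=u-q$ and $\lambda_{22}=v-q$, and its four coefficients sum to $\Lambda$.

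If $q=0$, letting $\theta=\theta'\to0$ in (7) shows that $\rho(C)=\infty$.

If $q>0$, then $u,v\le\Lambda$ implies $u,v\ge\varrho q$. Take $g=1/4$, $\theta=\sqrt\varrho\,q/u$ and $\theta'=\sqrt\varrho\,q/v$. Then $\theta,\theta'\le1/2$ and $\theta\theta'\Lambda=q$. Also $\lambda_{11}\ge u/2$ and $\lambda_{22}\ge v/2$. So (7) gives $\mathcal L_2\le2gq$ and $\mathcal B_2\ge g\sqrt\varrho\,q/4$, as required. ∎

### C.3 Proof of Proposition 3

Replace each $\lambda_{ij}$ by $\lambda_{ij}^{1-\epsilon}$ and let $\epsilon\to0$ at the end. We may thus assume that the hypothesis holds with strict inequality.

For a decomposition into $r$ product measures with weights $g_k$, let $\xi_k$ be the mean of $i+j$ under component $k$. By compactness, we can choose an optimal decomposition that maximizes $\Phi=\sum_kg_k\xi_k^2$. We claim that any two components of positive weight are *ordered*: on both sides, the support of one lies weakly to the left of the support of the other.

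Normalize the sum of the two components to mass one, with weights $\gamma$ and $1-\gamma$. Let $s_i,t_j$ now denote the cumulative marginals of this sum. Let $U_i$ be the mass of the first component in rows $1,\dots,i$, minus $\gamma s_i$. Define $V_j$ in the same way for columns. The joint distribution function of the pair is
$$s_it_j+\frac{U_iV_j}{\gamma(1-\gamma)}.$$
So $(U,V)$ maximizes $[U,V]\triangleq\sum_{i,j}\lambda_{ij}U_iV_j$ over all ways to split these marginals with weights $\gamma,1-\gamma$.

Giving the first component the lowest mass $\gamma$ on both sides yields vectors $\overline U,\overline V\ge0$. Giving it the highest mass yields $\underline U,\underline V\le0$. These are the two ordered splittings, and $\underline U\le U\le\overline U$, $\underline V\le V\le\overline V$. With positive and negative parts, put
$$A=[U^+,V^+],\quad B=[U^-,V^-],\quad A'=[U^+,V^-],\quad B'=[U^-,V^+].$$
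Then $[U,V]=A+B-A'-B'$, while $A\le[\overline U,\overline V]$ and $B\le[\underline U,\underline V]$.

If $A,B>0$, the hypothesis gives $AB<4A'B'$. Hence $A'+B'>\min(A,B)$ and $[U,V]<\max(A,B)$, which contradicts optimality. So we may assume that $B=0$, the case $A=0$ being symmetric. Optimality then forces $[U^+,V^+]=[\overline U,\overline V]$. There are two cases.

- If $\overline U$ and $\overline V$ are both nonzero, then $\lambda>0$ gives $U^+=\overline U$ and $V^+=\overline V$. Moreover $\overline U_i=0$ only when $s_i\in\{0,1\}$, and there $U_i=0$. The same holds for $V$. Hence $(U,V)=(\overline U,\overline V)$.
- If, say, $\overline U=0$, then $U=0$ and all splittings have the same cost. The pair contributes to $\Phi$ a constant plus a positive multiple of $(\sum_jV_j)^2$. Maximality of $\Phi$ gives $V\in\{\overline V,\underline V\}$.

This proves the claim. List the components by increasing $\xi_k$. Two ordered components can tie only if they are the same point mass, so this list exhibits a block coupling.

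For sharpness, fix $0<\eta<1/2$. In (7), take $\theta=\theta'$, $\lambda_{11}=\lambda_{22}=1$, $\lambda_{12}=\eta/\theta$ and $\lambda_{21}=\eta\theta$. The hypothesis holds with $\eta^{-2}$ in place of $4$. Yet for small $\theta$ and $g$,
$$\mathcal L_2\le2g\theta(\theta+\eta)<g\theta(1-2g)\le\mathcal B_2 .\qquad∎$$

### C.4 Proof of Proposition 4

Fix $(i,j)$, and let $s\le t$ be the numbers $s_i,t_j$ in increasing order. Between consecutive grid points, the map $\beta\mapsto\Gamma_{\alpha,\beta}(s,t)$ is either zero or equal to $(s-\alpha)\big(1-\frac{t-\alpha}{\beta-\alpha}\big)$ with $\alpha<s$. It is therefore concave there, and the same holds in $\alpha$. By (1), a cut off the grid can be moved to a grid point, or merged with a neighboring cut, without increasing the cost. So some optimal partition has all its cuts on the grid, and Algorithm 1 finds one.

Next apply (1) to the pair $(S,T)$ that is independent within $[w_u,w_v]$ and satisfies $S=T$ elsewhere. It shows that
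$$W(u,v)=f(v)-f(u)+\sum_{i,j}\lambda_{ij}\Gamma_{w_u,w_v}(s_i,t_j),$$
where $f(v)$ is the cost of the monotone coupling on $[0,w_v]$. With $x=(s-\alpha)_+$, $y=(\beta-t)_+$ and $\ell=t-s$, we have $\Gamma_{\alpha,\beta}(s,t)=xy/(x+y+\ell)$. Its mixed derivative in $(x,y)$ is
$$\frac{2xy+\ell(x+y+\ell)}{(x+y+\ell)^3}\ge0 .$$
Hence $W(u,v)+W(u',v')\le W(u,v')+W(u',v)$ for $u\le u'<v\le v'$.

Under this inequality, for any numbers $V(u)$, all $N$ minima $\min_{u<v}[V(u)+W(u,v)]$ can be found with $\mathcal O(N)$ operations and evaluations of $W$. This is the matrix-searching theorem of Aggarwal et al. (1987), used in this form by Wu (1991).

Finally, $(a^u)^TCb^v$ is a bilinear interpolation of the two-dimensional partial sums of $a_ib_jC_{ij}$. After $\mathcal O(nm)$ preprocessing, one evaluation of $W$ therefore costs $\mathcal O(1)$. If $C=AB^T$, all the vectors $A^Ta^u$ and $B^Tb^u$ are obtained in $\mathcal O((n+m)d)$ operations, and one evaluation then costs $\mathcal O(d)$. ∎

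### C.5 Proof of Proposition 5

Let $k=r-1$ and $n=m=2k+1$. Write $j^*=2k+2-j$ for the mirror image of the point $j$. Write $j'=2k+1-j$ for the mirror image of the gap between points $j$ and $j+1$.

*The coupling.* Put $q=p$ if $p>2$, and $q=3$ if $p=1$. Fix $\sigma>(2q-2)/(q-2)$. For a parameter $L\to\infty$ and $1\le j\le k$, set
$$L_j=L^{\sigma^{k-j}},\qquad\theta_j=L_j^{-q/2},\qquad g_j=L_j^{1-q/2}.$$
Both $\theta_j$ and $g_j$ increase with $j$ and tend to zero. Moreover $\theta_jg_j=L_j^{1-q}$ and $g_j=o(\theta_{j+1}g_{j+1})$. With $(e_j)$ the standard basis, let $a,b$ be the marginals of
$$P=\Big(1-\sum_{j=1}^kg_j\Big)e_{k+1}e_{k+1}^T+\sum_{j=1}^kg_j\big(\theta_je_j+(1-\theta_j)e_{j^*}\big)\big((1-\theta_j)e_j+\theta_je_{j^*}\big)^T .$$
Then $P\in\Pi_{a,b}(r)$, and for $j\le k$ we have $s_j\sim\theta_jg_j$ and $t_j\sim g_j$.

Let $i,j\le k$ and $l=\min(i,j)$. Bounding $D$ by $\mathbb P(S\le s,T>t)$ gives
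$$D(s_i,t_j)=\mathcal O(g_i\theta_i^2)\ \text{ if } i\le j,\qquad D(s_i,t_{j'})=\mathcal O(g_l\theta_l^2).$$
Bounding it by $\mathbb P(S>s,T\le t)$ gives
$$D(s_i,t_j)=\mathcal O(g_j)\ \text{ if } i>j,\qquad D(s_{i'},t_j)=\mathcal O(g_l).$$

*The supports.* If $p=1$, take $x=y$, with the gaps $j$ and $j'$ of length $L_j^{q-1}$. Then $\lambda$ is diagonal and $\lambda_{jj}=2L_j^{q-1}$. If $p>2$, take
$$x=(-L_1,\dots,-L_k,\,-k,\dots,-1,0),\qquad y=(0,1,\dots,k,\,L_k,\dots,L_1),$$
and compute $\lambda$ by integrating $p(p-1)(y-x)^{p-2}$. In both cases, for $i,j\le k$,
$$\lambda_{jj}\asymp L_j^{q-1},\qquad\lambda_{ij}=\mathcal O(L_i^{q-1}),\qquad\lambda_{ij'}=\mathcal O(L_l^q),\qquad\lambda_{i'j}=\mathcal O(1).$$
Both $C$ and $P$ are invariant under $(i,j)\mapsto(j^*,i^*)$. So the term $(i',j')$ of (1) equals the term $(j,i)$.

*The rank-$r$ cost.* The terms of (1) are bounded as follows:

- the term $(i,j)$ with $i\le j$ is $\mathcal O(\theta_i)$;
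- the term $(i,j)$ with $i>j$ is $\mathcal O\big(g_j/(\theta_ig_i)\big)$;
- the terms $(i,j')$ and $(i',j)$ are $\mathcal O(g_l)$.

All of them tend to zero, so $\mathcal L_r\to0$.

*The block cost.* For large $L$, the intervals $[s_j/2,2t_j]$, $j\le k$, and their reflections about $1/2$ are $2k$ disjoint intervals. A partition with $2r-2=2k$ blocks has at most $2k-1$ interior cuts. So one of these intervals lies inside a block, and by symmetry we may assume that it is $[s_j/2,2t_j]$. Then
$$D^\tau(s_j,t_j)\ge\Gamma_{s_j/2,\,2t_j}(s_j,t_j)\ge s_j/4 .$$
Hence $\mathcal B_{2r-2}\ge\frac14\min_j\lambda_{jj}s_j$, which stays bounded away from zero as $L\to\infty$. ∎

### C.6 Proof of Proposition 6

Identify an interval of indices with the union of the corresponding gaps in $\mathbb R$. Then
$$\lambda(I,J)=p(p-1)\,|I|\,|J|\ \mathbb E|X-Y|^{p-2},$$
where $X,Y$ are independent and uniform on $I,J$. Put $\omega=\omega(I,J)=\max_{x\in I,\,y\in J}|x-y|$.

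The variable $X-Y$ ranges over an interval $K$ of length $|I|+|J|$, and its density is at most $2/|K|$. The average of $|z|^{p-2}$ over $K$ is at most $2\omega^{p-2}/(p-1)$. Indeed, if $0\notin K$, it is at most the average over $[0,\omega]$. If $0\in K$, we use $|K|\ge\omega$ and $K\subset[-\omega,\omega]$. Therefore
$$\omega^{p-2}\le\mathbb E|X-Y|^{p-2}\le\frac4{p-1}\,\omega^{p-2}.$$

Let $I\subset I'$ and $J\subset J'$. Then $\omega(I,J)$ is at most the smaller of $\omega(I',J)$ and $\omega(I,J')$. By the triangle inequality, $\omega(I',J')$ is at most three times the larger. Hence
$$\frac{\lambda(I',J)\lambda(I,J')}{\lambda(I,J)\lambda(I',J')}\le\frac{16}{(p-1)^2}\left(\frac{\omega(I,J)\,\omega(I',J')}{\omega(I',J)\,\omega(I,J')}\right)^{2-p}\le\frac{48}{(p-1)^2}.$$
Proposition 2 now gives $\rho(C)\le2+28/(p-1)\le30/(p-1)$. ∎
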